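# Acceleration without Momentum in Distributed Dual Coordinate Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated dual coordinate methods for regularized loss minimization often solve a sequence of proximal subproblems to a prescribed accuracy and move the proximal center with momentum. Zheng et al. (2017) analyzed such a method for distributed data, but ran their main experiments with the momentum switched off, a case their theory does not cover. We show that the momentum and the accuracy requirement can be dropped together. Suppose the center is moved to the current iterate after every five passes of randomized dual ascent. Then the iterates converge almost surely on every convex problem with a saddle point, for every proximal weight. For smooth losses, the costs of the inner and outer loops add instead of multiplying, which gives the accelerated rate. The stage length is of the right order: one pass can be unstable, and many passes are provably slower. For geometrically distributed stage lengths, the exact threshold for mean-square stability is two passes on average.

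The same theorem gives a convergent direct multi-block ADMM. For any number $n$ of blocks and any penalty, it suffices to minimize over $5n$ independently drawn blocks between undamped multiplier updates.

## 1. Introduction

When training data are spread over several machines, dual coordinate methods let each machine improve its own dual variables and exchange one vector per round. Distributed Alternating Dual Maximization (DADM), due to Zheng et al. (2017), is a general method of this kind. Consider $(1/\gamma)$-smooth losses, a $\lambda$-strongly convex regularizer, and examples of squared norm at most $R$. With $N$ examples per machine and mini-batches of size $b$, DADM needs about $N/b+R/(\gamma\lambda)$ rounds. This is large when $\lambda$ is small.

The accelerated version, Acc-DADM, works in stages. Each stage adds a term $\frac\kappa2\|w-y\|^2$, solves the resulting problem accurately, and moves the center $y$ with a momentum coefficient $\nu$. Its authors found that $\nu=0$ also works well and converges more smoothly, and they used this value in their comparisons with other methods.

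The usual analysis cannot explain this. With $\nu=0$ the outer loop is the proximal point method. Up to logarithms, the resulting bound on the number of rounds is the product

$$\Big(1+\frac\kappa\lambda\Big)\Big(\frac Nb+\frac R{\gamma(\lambda+\kappa)}\Big),$$

which is never better than the bound for DADM. We prove that if each stage is stopped after five passes, whatever its accuracy, the product becomes the sum

$$\frac Nb\Big(1+\frac\kappa\lambda\Big)+\frac R{\gamma(\lambda+\kappa)}.$$

Optimizing over $\kappa$ gives a square-root dependence on the condition number. Our main contributions are the following.

**Convergence with a universal budget** Five passes per stage suffice for every convex problem with a saddle point and every $\kappa>0$. The budget does not depend on the data, the conditioning or the target accuracy.

**Acceleration by early stopping** For smooth losses, the method attains the complexity of Acc-DADM with one logarithmic factor instead of two. Lower bounds show that the stage length must be of the order of one pass.

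**A convergent direct multi-block ADMM** Sun et al. (2020) considered two versions of ADMM with independently sampled blocks, and set both aside because they diverged in simulations. We show that both converge on all convex problems with a saddle point once the multiplier is updated less often by a universal factor. For one of them we determine the exact threshold for mean-square stability.

**A gain from sequential local updates** On randomly partitioned data, with one expected local pass per round, the leading term of the dual error bound is inversely proportional to the local sample size.

Section 2 reviews related work, and Section 3 fixes notation. Sections 4 and 5 give the formulation and the method. Sections 6 and 7 state the convergence and acceleration results. Section 8 contains the proofs, and Section 9 concludes.

## 2. Related Work

DADM builds on DisDCA (Yang, 2013), CoCoA (Jaggi et al., 2014) and CoCoA$^+$ (Ma et al., 2017). Its accelerated version follows Shalev-Shwartz and Zhang (2014). Frostig et al. (2015) and Lin et al. (2015) developed general inner-outer accelerations, and the former also analyzed an unaccelerated version with dual warm starts. Carmon et al. (2022) removed the extra logarithm using debiased proximal estimates. These accelerations all use momentum and rely on a guarantee for the subproblem error. So does accelerated CoCoA$^+$ (Ma et al., 2021). Direct methods such as SPDC (Zhang and Xiao, 2017) and Katyusha (Allen-Zhu, 2017) use extrapolation at every step.

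Square-root rates without explicit momentum are known for several splitting methods. Examples are two-block ADMM (Giselsson and Boyd, 2017), Point-SAGA (Defazio, 2016), and the communication rate of ProxSkip (Mishchenko et al., 2022). As in those methods, our proximal weight is a geometric mean of two curvatures. The difficulty specific to our setting is that the center stays frozen for many coordinate steps and then jumps to the last iterate of an unsolved subproblem.

Recentering is the multiplier update of the augmented Lagrangian method (Rockafellar, 1976). With one cyclic sweep per update it becomes multi-block ADMM, which can diverge (Chen et al., 2016). Sun et al. (2020) proved that, with randomly permuted sweeps, the expected iterates converge on nonsingular linear systems. For strongly convex quadratic programs, Cipolla and Gondzio (2021) showed that a bounded number of sweeps suffices, with a bound that depends on the problem. Gao et al. (2019) obtained an $O(1/T)$ ergodic rate for general convex problems. Their method updates the multiplier after every sampled block, with a step divided by the number of blocks. We are not aware of a published result with exact block minimization, the full multiplier step and a universal number of passes.

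We borrow three standard tools. The sum of objective value and weighted distance is the coordinate descent potential of Nesterov (2012) and Lu and Xiao (2015). Geometric loop lengths were used by Lei and Jordan (2017) and in ProxSkip. The last step of our almost sure convergence proof is the quasi-Fejér argument of Combettes and Pesquet (2015). The main new ingredient is the last-iterate inequality of Lemma 12.

## 3. Preliminaries

Losses and regularizers are closed, proper and convex, and may take the value $+\infty$. The conjugate of $f$ is $f^*$, and $\|\cdot\|$ is the Euclidean or spectral norm. If $f$ is $(1/\gamma)$-smooth, then $f^*$ is $\gamma$-strongly convex. If $f$ is $\mu$-strongly convex with $\mu>0$ and has minimizer $\hat x$, then $f(x)\ge f(\hat x)+\frac\mu2\|x-\hat x\|^2$ and

$$\frac\mu2\|\nabla f^*(v')-\nabla f^*(v)\|^2\le f^*(v')-f^*(v)-\nabla f^*(v)^\top(v'-v)\le\frac{\|v'-v\|^2}{2\mu}.\tag{1}$$

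A random integer $K$ is **geometric** if $\Pr(K=k)=(1-u)u^k$ for $k\ge0$ and some $u\in(0,1)$. Its mean is $u/(1-u)$.

## 4. Primal and Dual Formulations

We minimize

$$P(w)=\frac1n\sum_{i=1}^n\phi_i(X_i^\top w)+G(w),$$

where $\|X_i\|^2\le R$ and $G$ is $\lambda$-strongly convex, with $\lambda=0$ allowed. For $G=\lambda g+h/n$, this is the objective of Zheng et al. (2017) divided by $n$. We take each matrix $X_i$ to have full column rank. This can be arranged by restricting $\phi_i$ to the range of $X_i^\top$. The examples are divided into sets $S_1,\dots,S_m$ of size $N=n/m$, one per machine.

Define

$$A\alpha=\frac1n\sum_iX_i\alpha_i,\qquad \Psi(\alpha)=\frac1n\sum_i\phi_i^*(-\alpha_i),\qquad J(w,\alpha)=G(w)-w^\top A\alpha-\Psi(\alpha).$$

Primal points always lie in $\operatorname{dom}G$, and dual points in $\operatorname{dom}\Psi$. We have $P(w)=\sup_\alpha J(w,\alpha)$, and the dual objective is $D(\alpha)=\inf_wJ(w,\alpha)$. We assume there is a **saddle point** $(w^*,\alpha^*)$, that is, $P(w^*)=D(\alpha^*)=:P^*$. Then

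$$J(w^*,\alpha)\le P^*\le J(w,\alpha^*)\quad\text{for all }w,\alpha.$$

A saddle point exists, for example, when $\lambda>0$ and the losses are finite.

Fix a center $y$ and a weight $\kappa>0$, and put $\tilde\lambda=\lambda+\kappa$. The negative dual objective of $P(w)+\frac\kappa2\|w-y\|^2$ is

$$F(\alpha)=\max_w\Big[-J(w,\alpha)-\frac\kappa2\|w-y\|^2\Big].$$

The maximizer is $w(\alpha)=\operatorname{prox}_{G/\kappa}(y+A\alpha/\kappa)$. It is the primal point produced by the global step of DADM. Linearizing the smooth part of $F$ at $\alpha$ gives the convex, separable function

$$F(z;\alpha)=-J(w(\alpha),z)-\frac\kappa2\|w(\alpha)-y\|^2.\tag{2}$$

Applying (1) to $G+\frac\kappa2\|\cdot-y\|^2$ yields

$$\frac{\tilde\lambda}2\|w(z)-w(\alpha)\|^2\le F(z)-F(z;\alpha)\le\frac{\|A(z-\alpha)\|^2}{2\tilde\lambda}.\tag{3}$$

## 5. Recentered Distributed Alternating Dual Maximization

The local procedures use the coordinate step

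$$\operatorname{step}_i(u,\sigma)=\arg\min_a\Big[\phi_i^*(-a)+u^\top X_ia+\frac\sigma2\|X_i(a-\alpha_i)\|^2\Big].$$

All random draws below are independent.

**Algorithm 1** Local Dual Update on machine $\ell$, given $w=w(\alpha)$

- **Mini-batch option.** Draw a uniform subset of $S_\ell$ of size $b$. For each $i$ in it, set $\alpha_i\leftarrow\operatorname{step}_i(w,b/(\tilde\lambda N))$.
- **Sequential option.** Set $u=w$ and $\sigma=1/(\tilde\lambda N)$. Repeat the following a geometric number of times, with mean $N$. Draw $i\in S_\ell$ uniformly, compute $a=\operatorname{step}_i(u,\sigma)$, and set $u\leftarrow u+\sigma X_i(a-\alpha_i)$ and $\alpha_i\leftarrow a$.

**Algorithm 2** Recentered DADM

Start from $y^{(0)}$ and $\alpha=\alpha^{(0)}$. For stages $t=1,2,\dots$:

1. Let $F_t$, $w_t(\cdot)$ and $\tilde\lambda_t$ correspond to the center $y^{(t-1)}$ and the weight $\kappa_t$.
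2. Perform $K$ rounds. Each consists of a **local step**, in which all machines run Algorithm 1, and a **global step**, which aggregates $A\alpha$ and recomputes $w_t(\alpha)$.
3. Set $\alpha^{(t)}=\alpha$ and $y^{(t)}=w_t(\alpha)$.

This is the scheme of Acc-DADM with $\nu=0$ and with a budget in place of the inner stopping test. To describe one round, define

$$\|x\|_C^2=\frac1{nN}\sum_i\|X_ix_i\|^2,\qquad \|x\|_H^2=\frac1{nN}\sum_\ell\Big\|\sum_{i\in S_\ell}X_ix_i\Big\|^2,$$

and let $\Lambda=\max_\ell\|\frac1N\sum_{i\in S_\ell}X_iX_i^\top\|\le R$. Each option comes with a norm and three constants.

| Option | $\Vert x\Vert_W^2$ | $p$ | $\theta$ | $\omega$ |
|---|---|---|---|---|
| Mini-batch | $b\Vert x\Vert_C^2$ | $b/N$ | $b/N$ | $bR/N$ |
| Sequential | $\frac12(\Vert x\Vert_C^2+\Vert x\Vert_H^2)$ | $1/2$ | $1$ | $\Lambda$ |

In both cases $p\le\theta\le1$ and $\|x\|_W^2\le\frac\omega n\|x\|^2$.

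**Proposition 1** *Let one round take $\alpha$ to $\alpha^+$. For every $z$,*

$$\mathbb E\Big[F(\alpha^+)+\frac{\|\alpha^+-z\|_W^2}{2\tilde\lambda}\Big]\le(1-p)F(\alpha)+pF(z;\alpha)+\frac{\|\alpha-z\|_W^2}{2\tilde\lambda}.\tag{4}$$

*Moreover,*

$$\|\mathbb E(\alpha^+-\alpha)\|_W^2\le\theta\,\mathbb E\|\alpha^+-\alpha\|_W^2.\tag{5}$$

The analysis of the outer loop uses the local procedure only through these two inequalities. Put $\tau=p\,\mathbb EK$. For the mini-batch option, $\tau$ is the expected number of passes per stage. We consider two schedules, each with a slack constant $\eta$.

- **Fixed schedule:** $K\ge5\theta/p^2$ is constant, and $\eta=1/24$. The minimum is five passes for the mini-batch option and 20 rounds for the sequential option.
- **Geometric schedule:** each stage draws a geometric $K$ with $\tau\ge2$, and $\eta=\tau/2-1$.

## 6. Convergence Analysis

The first theorem needs neither smoothness nor strong convexity.

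**Theorem 2** *Run Algorithm 2 with either option, either schedule and any constant $\kappa>0$. For every saddle point,*

$$V_t=\frac{\|\alpha^{(t)}-\alpha^*\|_W^2}{2\tilde\lambda}+F_{t+1}(\alpha^{(t)})+P^*+\frac{\tau\kappa}2\|y^{(t)}-w^*\|^2$$

*is a supermartingale, and*

$$V_t\ge\frac{\|\alpha^{(t)}-\alpha^*\|_W^2}{2\tilde\lambda}+\frac{(\tau-1)\kappa}2\|y^{(t)}-w^*\|^2.\tag{6}$$

*If $\eta>0$, then $(y^{(t)},\alpha^{(t)})$ converges almost surely to a saddle point.*

Now consider a linearly constrained problem

$$\min_x\ f(x)=\sum_{i=1}^nf_i(x_i)\quad\text{subject to}\quad Ax=\sum_{i=1}^nA_ix_i=c.\tag{7}$$

Here the $f_i$ are closed, proper and convex, and the $A_i$ have full column rank. Assume that the Lagrangian has a saddle point $(x^*,y^*)$. The augmented Lagrangian is $\mathcal L_\rho(x,y)=f(x)+y^\top(Ax-c)+\frac\rho2\|Ax-c\|^2$.

**Corollary 3** *Fix any $\rho>0$, any $y^{(0)}$, and any $x^{(0)}\in\operatorname{dom}f$. In each stage, minimize $\mathcal L_\rho$ exactly over $K$ independent uniformly drawn blocks, one after another. Then set $y\leftarrow y+\rho(Ax-c)$. Suppose that $K\ge5n$ is fixed, or that $K$ is geometric with mean greater than $2n$. Then $(x^{(t)},y^{(t)})$ converges almost surely to a primal-dual solution. For $\bar x=\frac1T\sum_{t=1}^Tx^{(t)}$,*

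$$\mathbb E\|A\bar x-c\|\le\frac{\sqrt{8V_0/\rho}}T,\qquad \mathbb E|f(\bar x)-f(x^*)|\le\frac{V_0+\|y^*\|\sqrt{8V_0/\rho}}T,$$

*where $\tau=\mathbb EK/n$ and*

$$V_0=\frac\rho2\sum_i\|A_i(x_i^{(0)}-x_i^*)\|^2+\mathcal L_\rho(x^{(0)},y^{(0)})-f(x^*)+\frac\tau{2\rho}\|y^{(0)}-y^*\|^2.$$

**Remark 4** *The method P-RADMM of Sun et al. (2020) is the case $K=n$. Their PD-RADMM updates the multiplier with probability $1/(n+1)$ at each step, and otherwise updates a uniform block. By Corollary 3, it converges whenever this probability is positive and below $1/(2n+1)$. By Proposition 7 below, any larger probability allows the second moments to diverge.*

## 7. Acceleration

In this section $\lambda>0$, and $\epsilon_0=P(y^{(0)})-D(\alpha^{(0)})$ is finite. The upper bounds use the fixed schedule with $K=\lceil5\theta/p^2\rceil$, so $5\le\tau\le10$.

### 7.1 Smooth losses

**Theorem 5** *Assume that each $\phi_i$ is $(1/\gamma)$-smooth. For a constant $\kappa>0$, let*

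$$\chi=26+\frac{2\kappa}\lambda+\frac\omega{\gamma(\lambda+\kappa)}.$$

*Then $\mathbb E[P(y^{(T)})-D(\alpha^{(T)})]\le\epsilon$ for every $T\ge1$ with*

$$T\ge1+\chi\log\Big(5\chi\Big(6\chi+\frac R{\gamma\lambda}\Big)\frac{\epsilon_0}\epsilon\Big).$$

*In particular, $\kappa=\sqrt{\lambda\omega/\gamma}$ gives $\chi\le26+3\sqrt{\omega/(\gamma\lambda)}$.*

**Remark 6** *Up to the single logarithm above, the mini-batch option with $b=1$ uses*

$$O\Big(\frac nm+\sqrt{\frac{nR}{m\gamma\lambda}}\Big)$$

*coordinate steps per machine. This is the bound in Remark 12 of Zheng et al. (2017). For $m=1$ it is the order known to be optimal for general finite sums (Woodworth and Srebro, 2016). The sequential option uses $O(1+\sqrt{\Lambda/(\gamma\lambda)})$ rounds times the same logarithm, with one expected local pass per round.*

*The weight must be retuned when momentum is removed. For $b=1$ it is the geometric mean of $\lambda$ and $R/(\gamma N)$, whereas Acc-DADM takes $\lambda+\kappa=R/(\gamma N)$.*

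The stages can be neither much shorter nor much longer.

**Proposition 7** *Consider the mini-batch option with $m=b=1$.*

*(a) Suppose that $K$ is geometric with mean less than $2n$, or that $n\ge6$ and $1\le K\le n$ is fixed. Then there are a ridge regression problem and a starting point for which, with $\kappa=\sqrt{\lambda\omega/\gamma}$, the sequence $\mathbb E\|y^{(t)}-w^*\|^2$ is unbounded. Second moments are also unbounded for an instance of (7).*

*(b) For all $n\ge2$ and $R,\gamma,\lambda>0$, there are a ridge regression problem and a starting point with the following property. For every constant $\kappa>0$ and every fixed $K$, reaching an expected duality gap of $\epsilon_0/15$ takes at least $\sqrt{KR/(2\gamma\lambda)}$ coordinate steps.*

Part (b) shows that solving the subproblems more thoroughly destroys the acceleration.

### 7.2 Non-smooth losses

For $L$-Lipschitz losses, Theorem 5 can be applied after smoothing with $\gamma=\epsilon/L^2$, as in Zheng et al. (2017). Alternatively, a growing weight handles arbitrary convex losses without smoothing.

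**Theorem 8** *Let $\kappa_t=\lambda(t+21)/2$ and $T\ge46$. Let $\bar\alpha$ be the average of $\alpha^{(1)},\dots,\alpha^{(T)}$ with weights $\mu_t=\tau\tilde\lambda_t-\lambda/2$, where the last weight is increased by $\tilde\lambda_{T+1}$. Then*

$$\max\Big\{\mathbb E[P^*-D(\bar\alpha)],\ \frac\lambda2\mathbb E\|y^{(T)}-w^*\|^2\Big\}\le\frac1{T^2}\Big(\frac{\|\alpha^{(0)}-\alpha^*\|_W^2}\lambda+2112\,\epsilon_0\Big).$$

*Suppose in addition that $G(w)=\frac\lambda2\|w\|^2$, the losses are $L$-Lipschitz, $y^{(0)}=0$, $\alpha^{(0)}=0$, and the partition is drawn once, uniformly at random. With the sequential option, and with expectations also over the partition, the bound becomes*

$$\frac1{T^2}\Big(\frac{RL^2}{\lambda N}+2113\,\epsilon_0\Big).$$

**Remark 9** *When $\lambda\epsilon_0\le RL^2/N$, the second bound gives accuracy $\epsilon$ in $O(1+L\sqrt{R/(N\lambda\epsilon)})$ rounds of one expected local pass each. The leading computation term equals that in Remark 14 of Zheng et al. (2017), while the number of rounds is smaller by a factor of $N$. The guarantees differ: theirs is for the primal objective under any partition, and ours is for the dual objective and the distance to $w^*$ under a random partition. Comparable round counts are known for primal variance-reduced methods (Lee et al., 2017).*

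## 8. Proofs

### 8.1 Proof of Proposition 1

**Lemma 10** *Let $(s_k)$ and $(s'_k)$ be real sequences, bounded below, with $s_{k+1}+s'_k\le s_k$. If $K$ is geometric, then $\mathbb Es_K+\mathbb E[K]\,\mathbb Es'_K\le s_0$.*

**Proof** After adding a constant, we may assume $s_k\ge0$. Multiplying the hypothesis by $u^{k+1}$ gives

$$u^{k+1}s_{k+1}+(1-u)u^ks_k+u^{k+1}s'_k\le u^ks_k.$$

Sum over $k\ge0$. ■

**Lemma 11** *Let $f$ be closed, convex and separable over blocks, and let $|\cdot|$ be a block-diagonal Euclidean norm. For $x\in\operatorname{dom}f$, let $\hat x$ minimize $f+\frac12|\cdot-x|^2$. Suppose each block of $x^+$ is taken from $\hat x$ with probability $q$, and from $x$ otherwise. Then, for every $z$,*

$$\mathbb E\big[f(x^+)+\tfrac12|x^+-x|^2+\tfrac12|x^+-z|^2\big]\le(1-q)f(x)+qf(z)+\tfrac12|x-z|^2.$$

**Proof** By separability, the left side equals

$$(1-q)\big[f(x)+\tfrac12|x-z|^2\big]+q\big[f(\hat x)+\tfrac12|\hat x-x|^2+\tfrac12|\hat x-z|^2\big].$$

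By strong convexity, the second bracket is at most $f(z)+\frac12|z-x|^2$. ■

**Proof of Proposition 1.** Write $\Delta=\alpha^+-\alpha$.

*Mini-batch option.* The update is that of Lemma 11 with $f=F(\cdot\,;\alpha)$, $|\cdot|^2=\|\cdot\|_W^2/\tilde\lambda$ and $q=p$. At most $mb$ blocks change, so the Cauchy–Schwarz inequality gives $\|A\Delta\|^2\le\|\Delta\|_W^2$. By (3), $F(\alpha^+)\le f(\alpha^+)+\frac12|\Delta|^2$, and (4) follows. Also $\mathbb E\Delta=p(\hat x-\alpha)$ and $\mathbb E\|\Delta\|_W^2=p\|\hat x-\alpha\|_W^2$, which gives (5).

*Sequential option.* Restrict vectors and norms to machine $\ell$. Its iterates $x^0=\alpha,x^1,\dots$ are obtained by exact coordinate minimization of

$$M_\ell(x)=\frac1n\sum_{i\in S_\ell}\big[\phi_i^*(-x_i)+w^\top X_ix_i\big]+\frac{\|x-\alpha\|_H^2}{2\tilde\lambda}.$$

This function is bounded below. Indeed, $\phi_i^*(-x_i)+(w^*)^\top X_ix_i\ge-\phi_i(X_i^\top w^*)$, and what remains is a strongly convex quadratic in $\sum_{i\in S_\ell}X_ix_i$.

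The function $f=M_\ell-\|\cdot-x^j\|_H^2/(2\tilde\lambda)$ is convex and separable. The $C$ and $H$ norms agree on vectors with one nonzero block. Lemma 11, with $|\cdot|^2=\|\cdot\|_C^2/\tilde\lambda$ and $q=1/N$, therefore shows that Lemma 10 applies to

$$s_j=\mathbb E\Big[M_\ell(x^j)+\frac{\|x^j-z\|_C^2}{2\tilde\lambda}\Big],\qquad s'_j=\frac1N\mathbb E\Big[M_\ell(x^j)-M_\ell(z)+\frac{\|x^j-z\|_H^2}{2\tilde\lambda}\Big].$$

The number of steps has mean $N$, so

$$\mathbb E\Big[2M_\ell(\alpha^+)+\frac{\|\alpha^+-z\|_W^2}{\tilde\lambda}\Big]\le M_\ell(\alpha)+M_\ell(z)+\frac{\|\alpha-z\|_C^2}{2\tilde\lambda}.$$

Up to an additive constant, $\sum_\ell M_\ell(x)$ equals $F(x;\alpha)+\|x-\alpha\|_H^2/(2\tilde\lambda)$. This expression is at least $F(x)$, by (3) and $\|Av\|\le\|v\|_H$. Summing over $\ell$ and dividing by two gives (4). Inequality (5) with $\theta=1$ is Jensen's inequality. ■

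### 8.2 Proof of Theorem 2

For a fixed saddle point, write

$$a_t=\tfrac12\|\alpha^{(t)}-\alpha^*\|_W^2,\qquad d_t(w)=\tfrac12\|y^{(t)}-w\|^2,\qquad d_t=d_t(w^*),\qquad r_t=\|y^{(t)}-y^{(t-1)}\|^2,$$

$$e_t=F_t(\alpha^{(t)})+P^*,\qquad \bar e_t=F_{t+1}(\alpha^{(t)})+P^*,\qquad \Gamma_t=P^*-J(w^*,\alpha^{(t)})\ge0.$$

Let $\mathbb E_t$ denote expectation given the first $t$ stages. The next two lemmas show that a stage gains $(1+\eta)\kappa_tr_t$, while recentering costs at most $\kappa_tr_t$.

**Lemma 12** *Under either schedule,*

$$\mathbb E_{t-1}\Big[\frac{a_t}{\tilde\lambda_t}+(1+\tau)e_t+(1+\eta)\kappa_tr_t\Big]\le\frac{a_{t-1}}{\tilde\lambda_t}+\bar e_{t-1}.$$

**Proof** Condition on the past and drop the stage index. Let $\alpha^k$ be the iterate after $k$ rounds. Put $F^k=F(\alpha^k)$, $w^k=w(\alpha^k)$ and $|\cdot|^2=\|\cdot\|_W^2/\tilde\lambda$.

For a round started at $\alpha$, let $\delta(\alpha)=F(\alpha)-\mathbb EF(\alpha^+)$ and $\Delta=\alpha^+-\alpha$. Taking $z=\alpha$ in (4) gives $\delta(\alpha)\ge\frac12\mathbb E|\Delta|^2\ge0$. Since $F\ge-P^*-\frac\kappa2\|w^*-y\|^2$, each $F^k$ is integrable and each $\alpha^k$ is square integrable. For general $z$, inequalities (4) and (5) give

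$$p\,[F(\alpha)-F(z;\alpha)]\le\delta(\alpha)+|\mathbb E\Delta|\,|z-\alpha|-\tfrac12\mathbb E|\Delta|^2\le\delta(\alpha)+\frac\theta2|z-\alpha|^2.\tag{8}$$

Next take $z=\alpha^*$ in (4). By (2) and the saddle point property,

$$\mathbb E\big[F^{k+1}+\tfrac12|\alpha^{k+1}-\alpha^*|^2\big]+p\,\mathbb E\Big[F^k+P^*+\frac\kappa2\|w^k-y\|^2\Big]\le\mathbb E\big[F^k+\tfrac12|\alpha^k-\alpha^*|^2\big].\tag{9}$$

For the geometric schedule, Lemma 10 applied to (9) proves the claim, because $\tau/2=1+\eta$.

For the fixed schedule, we must pass from the intermediate points $w^k$ to the last point $w^K$. For $0\le k<K$, put

$$\delta_k=\mathbb E[F^k-F^{k+1}],\qquad \zeta_k=\mathbb E[F^k-F^K],\qquad c_k=1+p(K-1-k).$$

*Step 1: the dual displacement.* Apply (4) with $z=\alpha^k$ at rounds $j=k,\dots,K-1$, and use $F(\alpha^k;\alpha^j)\le F^k$. Summing gives

$$\tfrac12\mathbb E|\alpha^K-\alpha^k|^2\le\zeta_k+p\sum_{j=k+1}^{K-1}\mathbb E[F^k-F^j]\le c_k\zeta_k.\tag{10}$$

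*Step 2: the primal displacement.* Inequality (8) holds for every pair $(\alpha,z)$, so we may substitute a point $z$ that depends on later rounds. Take $\alpha=\alpha^k$ and

$$z=\alpha^k+s(\alpha^K-\alpha^k),\qquad s=\frac p{\theta c_k}\le1.$$

By convexity of $F(\cdot\,;\alpha^k)$ and the first inequality in (3),

$$F^k-F(z;\alpha^k)\ge s\Big[F^k-F^K+\frac{\tilde\lambda}2\|w^K-w^k\|^2\Big].$$

Taking expectations in (8) and using (10), we obtain

$$ps\Big[\zeta_k+\frac{\tilde\lambda}2\mathbb E\|w^K-w^k\|^2\Big]\le\delta_k+\theta s^2c_k\zeta_k.$$

The terms containing $\zeta_k$ cancel by the choice of $s$. Since $\tilde\lambda\ge\kappa$,

$$\delta_k\ge\frac{p^2}{\theta c_k}\cdot\frac\kappa2\,\mathbb E\|w^K-w^k\|^2.\tag{11}$$

*Step 3: summation.* We have $\sum_{k<K}\mathbb EF^k=K\,\mathbb EF^K+\sum_{k<K}(k+1)\delta_k$. Summing (9) therefore gives

$$\mathbb E\big[\tfrac12|\alpha^K-\alpha^*|^2+(1+\tau)(F^K+P^*)\big]+\Sigma\le\tfrac12|\alpha^0-\alpha^*|^2+F^0+P^*,$$

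where

$$\Sigma=p\sum_{k<K}\Big[(k+1)\delta_k+\frac\kappa2\mathbb E\|w^k-y\|^2\Big].$$

Let $\xi_k=(k+1)p^2/(\theta c_k)$. Since $p\le\theta$ and $(k+1)p+c_k=1+\tau$,

$$\frac{\xi_k}{1+\xi_k}\ge\frac{(k+1)p^2}{\theta(1+\tau)}.$$

Combine this with (11) and the inequality $\xi\|u\|^2+\|v\|^2\ge\frac\xi{1+\xi}\|u+v\|^2$. We get

$$\Sigma\ge\frac{p^3K(K+1)}{4\theta(1+\tau)}\,\kappa\,\mathbb E\|w^K-y\|^2\ge\frac14\cdot\frac{p^2K}\theta\cdot\frac\tau{1+\tau}\,\kappa\,\mathbb E\|w^K-y\|^2.$$

Finally, $p^2K/\theta\ge5$ and $\tau\ge5$. The numerical coefficient is thus at least $\frac14\cdot5\cdot\frac56=1+\frac1{24}$. ■

**Lemma 13** *Suppose $\kappa_{t+1}\ge\kappa_t$. For every $w$,*

$$e_t\ge P^*-J(w,\alpha^{(t)})+\tilde\lambda_td_t(w)-\kappa_td_{t-1}(w),\tag{12}$$

$$\bar e_t\ge P^*-J(w,\alpha^{(t)})-\kappa_{t+1}d_t(w),\tag{13}$$

$$e_t\le\bar e_t\le e_t+\kappa_tr_t.\tag{14}$$

*Inequality (13) also holds for $t=0$.*

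**Proof** The function maximized in the definition of $F_t(\alpha^{(t)})$ is $\tilde\lambda_t$-strongly concave, with maximizer $y^{(t)}$. This gives (12). Inequality (13) follows from the definition of $F_{t+1}$, and it is an equality at $w=w_{t+1}(\alpha^{(t)})$. Subtracting (12) at that point gives

$$\bar e_t-e_t\le\kappa_t\big(d_{t-1}(w)-2d_t(w)\big)\le\kappa_tr_t.$$

Lastly, (13) at $w=y^{(t)}$ gives $\bar e_t\ge P^*-J(y^{(t)},\alpha^{(t)})=e_t+\kappa_tr_t/2$. ■

**Proof of Theorem 2.** We have $V_t=a_t/\tilde\lambda+\bar e_t+\tau\kappa d_t$, so (13) at $w^*$ gives (6). By (12) at $w^*$,

$$B_t:=e_t-\kappa(d_t-d_{t-1})\ge\Gamma_t+\lambda d_t\ge0.\tag{15}$$

Add $\tau\kappa d_{t-1}$ to both sides of Lemma 12 and apply (14). This yields

$$\mathbb E_{t-1}[V_t+Q_t]\le V_{t-1},\qquad Q_t:=\tau B_t+\eta\kappa r_t\ge0.\tag{16}$$

Hence $V_t$ is a nonnegative supermartingale and $\sum_t\mathbb EQ_t\le V_0$.

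Now let $\eta>0$. Almost surely, $V_t$ converges, the iterates are bounded, and $B_t,r_t\to0$. Then $e_t\to0$ by (15), and $\bar e_t\to0$ by (14). Thus $a_t/\tilde\lambda+\tau\kappa d_t$ converges. This quantity is the squared distance from the iterate to the saddle point in a fixed Euclidean norm. Almost surely it converges for every point of a countable dense set of saddle points, and hence, by the triangle inequality, for every saddle point. It remains to show that every cluster point $(\hat y,\hat\alpha)$ is a saddle point. The distance to it then converges and tends to zero along a subsequence, which proves the theorem.

By (12), for every $w$,

$$P^*-J(w,\alpha^{(t)})\le e_t+\kappa\big(d_{t-1}(w)-d_t(w)\big)\to0.$$

Lower semicontinuity of $\Psi$ gives $D(\hat\alpha)\ge P^*$.

Let $\delta^{(t)}$ be the expected decrease of $F_{t+1}$ in one round started at $\alpha^{(t)}$. No round increases $F_{t+1}$ in expectation, so $\Pr(K\ge1)\,\delta^{(t)}\le\bar e_t-\mathbb E_te_{t+1}$. By (13) and (14),

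$$\sum_{t=0}^{T-1}\mathbb E[\bar e_t-e_{t+1}]\le\bar e_0+\kappa\sum_{t=1}^T\mathbb Er_t+\kappa\,\mathbb Ed_T.$$

The right side is bounded in $T$, so $\delta^{(t)}\to0$ almost surely.

Put $u_t=w_{t+1}(\alpha^{(t)})$. Proximal maps are nonexpansive, so $\|u_t-y^{(t)}\|^2\le r_t\to0$. Fix $z$ and $s\in(0,1]$, and apply (8) with comparison point $\alpha^{(t)}+s(z-\alpha^{(t)})$. By convexity and (2),

$$ps\big[\bar e_t-P^*+J(u_t,z)\big]\le\delta^{(t)}+\frac{\theta s^2}{2\tilde\lambda}\|z-\alpha^{(t)}\|_W^2.$$

Pass to the limit along the subsequence, using lower semicontinuity of $G$. Then divide by $s$ and let $s\to0$. We obtain $J(\hat y,z)\le P^*$ for all $z$, so $P(\hat y)\le P^*$. ■

### 8.3 Proof of Corollary 3

**Proof** Use the mini-batch option with $m=b=1$, and set

$$X_i=nA_i,\qquad \phi_i^*(-a)=nf_i(a),\qquad G(w)=c^\top w,\qquad \kappa=1/\rho.$$

Then $F(x)=\mathcal L_\rho(x,y)$, $w(x)=y+\rho(Ax-c)$, $P^*=-f(x^*)$ and $\|x\|_W^2=\sum_i\|A_ix_i\|^2$. The coordinate step is exact block minimization of $F$. Theorem 2 gives convergence.

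The multiplier updates give $A\bar x-c=(y^{(T)}-y^{(0)})/(\rho T)$. By (6), $\mathbb E\|y^{(t)}-y^*\|^2\le2\rho V_0$ for all $t\ge0$, which proves the first bound. By convexity and (15),

$$0\le f(\bar x)-f(x^*)+(y^*)^\top(A\bar x-c)\le\frac1T\sum_{t=1}^T\Gamma_t\le\frac1T\sum_{t=1}^TQ_t.$$

The second bound follows from $\sum_t\mathbb EQ_t\le V_0$. ■

### 8.4 Proof of Theorem 5

**Proof** The function $J(w^*,\cdot)$ is $(\gamma/n)$-strongly concave. Hence $\Gamma_t\ge\frac\gamma{2n}\|\alpha^{(t)}-\alpha^*\|^2$ and $a_t\le\omega\Gamma_t/\gamma$. For $t\ge1$, inequalities (14) and (15) give

$$V_t\le\frac{a_t}{\tilde\lambda}+B_t+(\tau+1)\kappa d_t+\kappa r_t\le\Big(1+\frac\omega{\gamma\tilde\lambda}+\frac{(\tau+1)\kappa}\lambda\Big)B_t+\kappa r_t\le(\chi-1)Q_t.$$

By (16), $\mathbb EV_t\le(1-1/\chi)^tV_0$. At the starting point,

$$\max\{\Gamma_0,\bar e_0\}\le P^*-D(\alpha^{(0)}),\qquad \lambda d_0\le P(y^{(0)})-P^*.\tag{17}$$

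Since $\tau\le10$, it follows that $V_0\le5\chi\epsilon_0$.

It remains to bound the duality gap. Write $y=y^{(t)}$ and $\alpha=\alpha^{(t)}$. Smoothness of $\phi_i$, the identity $\nabla\phi_i(X_i^\top w^*)=-\alpha_i^*$ and Young's inequality give

$$P(y)-J(y,\alpha)\le\Gamma_t+\frac1n\sum_i(\alpha_i-\alpha_i^*)^\top X_i^\top(y-w^*)+\frac R\gamma d_t\le2\Gamma_t+\frac{2R}\gamma d_t.$$

The vector $\kappa(y^{(t-1)}-y)$ is a subgradient at $y$ of the $\lambda$-strongly convex function $J(\cdot,\alpha)$. Therefore $J(y,\alpha)-D(\alpha)\le\kappa^2r_t/(2\lambda)$. Adding the two bounds,

$$P(y)-D(\alpha)\le2\Big(1+\frac R{\gamma\lambda}\Big)B_t+\frac{\kappa^2r_t}{2\lambda}\le\Big(6\chi+\frac R{\gamma\lambda}\Big)Q_t.$$

Finally, $\mathbb EQ_T\le\mathbb EV_{T-1}\le5\chi\epsilon_0\exp(-(T-1)/\chi)$. ■

### 8.5 Proof of Proposition 7

**Proof** (a) First take (7) with scalar blocks, $f=0$, $A=I$, $c=0$ and $\rho=1$. The coordinates decouple. Let $\pi$ be the probability that the first coordinate is not drawn during a stage. With the convention $y^{(-1)}=y^{(0)}-x^{(0)}$,

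$$y_1^{(t+1)}=\begin{cases}2y_1^{(t)}-y_1^{(t-1)}&\text{with probability }\pi,\\0&\text{otherwise.}\end{cases}$$

The expectations of $(y_1^{(t)})^2$, $y_1^{(t)}y_1^{(t-1)}$ and $(y_1^{(t-1)})^2$ evolve by the matrix

$$\mathsf M=\begin{pmatrix}4\pi&-4\pi&\pi\\2\pi&-\pi&0\\1&0&0\end{pmatrix},\qquad \det(I-\mathsf M)=(1-\pi)(1-3\pi).$$

If $1/3<\pi<1$, then $\mathsf M$ has a real eigenvalue greater than one. Matrices of the form $vv^\top$ span the symmetric matrices, so some deterministic starting point has unbounded second moments.

For geometric $K$ with mean $\tau n$, we have $\pi=\mathbb E(1-1/n)^K=1/(1+\tau)$. This exceeds $1/3$ when $\tau<2$. For fixed $K\le n$ and $n\ge6$, we have $\pi\ge(5/6)^6>1/3$.

For ridge regression, keep the $X_i$ of Section 8.3 and take $\phi_i(u)=u^2/(2\gamma)$, $G=\frac\lambda2\|\cdot\|^2$ and $\gamma=n\lambda$. Then $\omega=n$, so $\kappa=1$. The coordinates still decouple and the updates are linear. The second-moment operator of $(y_1,\alpha_1)$ is continuous in $\lambda$, and at $\lambda=0$ it is similar to $\mathsf M$. Its spectral radius therefore exceeds one for small $\lambda>0$. Since $\alpha^{(t)}=\tilde\lambda y^{(t)}-y^{(t-1)}$, the second moments of $y^{(t)}$ are unbounded for some starting point.

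(b) In $\mathbb R^2$, take $X_i=(\sqrt R,0)^\top$, $\phi_i(u)=u^2/(2\gamma)$ and $G=\frac\lambda2\|\cdot\|^2$. Then

$$P(y)-D(\alpha)\ge\frac\lambda2y_2^2+\frac\gamma{2n}\|\alpha\|^2,$$

with equality when $y_1=0$ and $\sum_i\alpha_i=0$. Start from such a point, with both terms equal to $\epsilon_0/2>0$.

Each stage multiplies $y_2$ by $\kappa/\tilde\lambda\ge\exp(-\lambda/\kappa)$. A coordinate step replaces $\alpha_i$ by $(\sigma R\alpha_i-\sqrt R\,w_1)/(\gamma+\sigma R)$, where $\sigma=1/(\tilde\lambda n)$ and $w_1$ is the first coordinate of $w(\alpha)$. It therefore multiplies the zero-sum component of $\mathbb E\alpha$ by

$$1-\frac1{n+R/(\gamma\tilde\lambda)}\ge\exp(-\gamma\tilde\lambda/R).$$

By Jensen's inequality, the expected gap after $T$ stages is at least

$$\frac{\epsilon_0}2\Big[\exp(-2T\lambda/\kappa)+\exp(-2TK\gamma\tilde\lambda/R)\Big].$$

Since $2/15<\exp(-2)$, reaching $\epsilon_0/15$ requires both $T\ge\max\{1,\kappa/\lambda\}\ge\tilde\lambda/(2\lambda)$ and $TK\ge R/(\gamma\tilde\lambda)$. Hence $(TK)^2\ge KR/(2\gamma\lambda)$. ■

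### 8.6 Proof of Theorem 8

**Proof** Here $\tilde\lambda_t=\lambda(t+23)/2$, so $\tilde\lambda_{t+1}\le(1+\eta)\tilde\lambda_t$. Multiply Lemma 12 by $\tilde\lambda_t$ and apply (14). Since $\mu_t=(1+\tau)\tilde\lambda_t-\tilde\lambda_{t+1}$, we get

$$\mathbb E\big[a_t+\tilde\lambda_{t+1}\bar e_t+\mu_te_t\big]\le\mathbb E\big[a_{t-1}+\tilde\lambda_t\bar e_{t-1}\big].$$

Thus $Z=\sum_{t=1}^T\mu_te_t+\tilde\lambda_{T+1}\bar e_T$ satisfies $\mathbb EZ\le a_0+12\lambda\bar e_0$.

Let $\Omega=\sum_{t=1}^T\mu_t+\tilde\lambda_{T+1}$. Direct calculation gives

$$\mu_t\tilde\lambda_t-\mu_{t+1}\kappa_{t+1}=\frac{(\tau-1)\lambda^2}4\ge0,\qquad \mu_T\tilde\lambda_T-\tilde\lambda_{T+1}\kappa_{T+1}\ge3\tilde\lambda_T^2,$$

as well as $\mu_1\kappa_1\le132\tau\lambda^2$ and $\Omega\ge\tau\lambda T^2/4$. Insert (12) and (13) into $Z$, and use concavity of $J(w,\cdot)$. On every sample path and for every $w$,

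$$Z\ge\Omega\,[P^*-J(w,\bar\alpha)]+3\tilde\lambda_T^2d_T(w)-132\tau\lambda^2d_0(w).\tag{18}$$

First take $w=w^*$. The bounds (17) do not require smoothness, and together with $\tau\le10$ they give

$$\lambda\,\mathbb Ed_T\le\frac4{3T^2}\Big(\frac{a_0}\lambda+1320\,\epsilon_0\Big).$$

Next let $w$ minimize $J(\cdot,\bar\alpha)$, and put $\varepsilon=P^*-D(\bar\alpha)$. Strong convexity gives $\frac\lambda2\|w-w^*\|^2\le\varepsilon$, so $d_0(w)\le2d_0+2\varepsilon/\lambda$. By (18) and (17),

$$(\Omega-264\tau\lambda)\,\mathbb E\varepsilon\le a_0+264\tau\lambda\epsilon_0.$$

For $T\ge46$, the coefficient on the left is at least $\tau\lambda T^2/8$. Since $\tau\ge5$, the first claim follows.

For the second claim, fix $\alpha^*$ independently of the partition. Lipschitz continuity gives $\|X_i\alpha_i^*\|^2\le RL^2$, so $\|\alpha^*\|_C^2\le RL^2/N$. Each $S_\ell$ is a uniform sample without replacement, so

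$$\mathbb E\|\alpha^*\|_H^2=\mathbb E\Big\|\frac1N\sum_{i\in S_1}X_i\alpha_i^*\Big\|^2\le\|A\alpha^*\|^2+\frac{RL^2}N.$$

Finally, $A\alpha^*=\lambda w^*$, and $\lambda\|w^*\|^2\le2\epsilon_0$ by (17). Hence $\mathbb E\|\alpha^*\|_W^2\le RL^2/N+\lambda\epsilon_0$. Apply the first claim conditionally on the partition and take expectations. ■

## 9. Conclusions

Moving the proximal center after a constant number of randomized passes is enough to accelerate dual coordinate ascent. The same rule makes direct multi-block ADMM converge with the full multiplier step. This provides a mechanism for the behavior that Zheng et al. (2017) observed at $\nu=0$, although our budget, sampling rule and weight are not identical to those of their implementation. For smooth losses, our rates match the best known worst-case orders and do not improve on them. The proofs require independent sampling across steps. The mean-square threshold is exact for geometric stage lengths, while for fixed lengths it remains open where it lies between one and five passes.
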